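# Ghost Sub-Diagonals: A few short periods are enough to distract RoPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Rotary Position Embedding (RoPE), the attention logit at one lag is nearly matched at others, which creates "ghost" sub-diagonals. For a head with $\sigma$ dominant channels, G. Du et al. (2026) proved that this happens, up to tolerance $2\tau$, after a period of length $O(\tau^{-\sigma})$. We show that the exponent $\sigma$ is optimal for a single period but drops as soon as two are allowed. A fixed pair of periods of length $O(\tau^{-(2\sigma+1)/3})$ supplies a ghost for every lag. With $r$ periods, the best exponent is $\sigma2^{r-1}/(2^r-1)$, up to an additive error below $1/2$. We also determine the largest expected attention score that RoPE can place on a given lag when the keys are i.i.d. This result is sharp up to absolute constants for every head dimension, amplitude profile, context length and lag. It needs neither sparsity nor symmetry.

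## 1 Introduction

RoPE (Su et al., 2024) makes the attention logit between a fixed query and key a sum of sinusoids in their lag. Such a sum keeps returning close to its earlier values, so a head that targets one lag must compete with others.

G. Du et al. (2026) use this effect to motivate WavePrune, which truncates each channel after one rotation. They prove that there are infinitely many ghost sub-diagonals. Their main theorem bounds an approximate period $P$, for which lag $\Delta+P$ competes with lag $\Delta$ for every $\Delta$. However, attention is already distracted if just one of several candidate lags competes with the target. This raises two questions: *how much sooner must ghosts appear, and how much attention must they take?*

**Our Contributions.** We show that **a few short periods are enough to distract RoPE**, and we measure the resulting loss of attention.

- Under the assumptions of G. Du et al., two periods reduce their exponent from $\sigma$ to $(2\sigma+1)/3$, and $\lceil\log_2(\sigma+1)\rceil$ periods reduce it below $\sigma/2+1$. For every number of periods, we prove a lower bound within $1/2$ of our exponent (Theorem 1).
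- We give a formula for the largest attention score on a lag, valid up to absolute constants in every dimension (Theorem 2). It implies that the score on any prescribed lag tends to zero in probability for arbitrary i.i.d. keys. The earlier guarantee was a score of at most $1-\epsilon$ with probability $1/4$, for symmetric distributions.

## 2 Preliminaries

**Logits and scores.** A head of dimension $d_h$ has $m=d_h/2$ channels. Let $R$ rotate channel $c$ by the angle $f_c$. We call $f=(f_0,\dots,f_{m-1})\in\mathbb R^m$ the *frequency schedule*. For a query $q$ and key $k$ with channels $\bar q_c,\bar k_c\in\mathbb R^2$, the logit at lag $t$ is
$$
\ell_t(q,k):=\frac{\langle R^tq,k\rangle}{\sqrt{d_h}}=\sum_c a_c(q,k)\cos(tf_c+\phi_c),\qquad a_c(q,k):=\frac{|\bar q_c|\,|\bar k_c|}{\sqrt{d_h}} .
$$
We call $a_c$ the *amplitudes*. All amplitudes and all phases $\phi_c$ can be realized by some $q,k$. For $1\le j\le i$, the attention logits and scores are
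$$
L_{i,j}:=\ell_{i-j}(q_i,k_j),\qquad A_{i,j}:=\frac{e^{L_{i,j}}}{\sum_{j'\le i}e^{L_{i,j'}}}.
$$

**Assumption 1 (Symmetric Queries and Keys).** *The queries are i.i.d., the keys are i.i.d., and the two sequences are independent. Both distributions are centrally symmetric about their means $q$ and $k$.*

This is the setting of G. Du et al., with the query–key independence used in their proof made explicit. It includes constant queries and keys.

**The earlier bound.** Write $a_c=a_c(q,k)$ and fix $\tau>0$. The *sparsity* $\sigma$ is the least integer for which the set $S$ of the $\sigma$ largest channels satisfies $2\pi\sum_{c\notin S}a_c\le\tau$. Theorem 2 of G. Du et al. provides a period
$$
P\le\prod_{c\in S}\left\lceil\frac{2\pi\sigma a_c}{\tau}\right\rceil \tag{1}
$$
such that $\Pr(L_{i,i-\Delta}-L_{i,i-\Delta-P}\le2\tau)\ge1/4$ for all $\Delta\ge0$ and $i>\Delta+P$. For bounded $\sigma$ and bounded amplitudes, (1) is $O(\tau^{-\sigma})$.

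## 3 Main Theoretical Results

### 3.1 Periodicity: Two Periods Are Better than One

Call a set $\mathcal P$ of positive integers a *ghost set* if
$$
\forall\Delta\ge0\ \ \exists P\in\mathcal P\ \ \forall i>\Delta+P,\qquad \Pr\big(L_{i,i-\Delta}-L_{i,i-\Delta-P}\le2\tau\big)\ge\tfrac14 .
$$
The same set must serve all lags. A ghost set of size one is exactly a period in the sense of (1).

**Theorem 1 (Periodicity with $r$ Periods).** *Let $r\ge1$ and $\beta:=2^{r-1}/(2^r-1)$.*

*(a) Under Assumption 1, let $M:=\sum_ca_c$. For every schedule and every $\tau>0$, there is a ghost set with at most $r$ elements and*
$$
\max\mathcal P\le 3^{r-1}\,8^{\sigma}\,\max\{1,\,5rM/\tau\}^{\,\beta\sigma+1-\beta}. \tag{2}
$$

*(b) Take constant queries and keys with $\sigma\ge1$ amplitudes equal to $1$ and the others zero. There is $c_{\sigma,r}>0$ such that, for every sufficiently small $\tau$, some schedule forces*
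$$
\max\mathcal P\ge c_{\sigma,r}\,\tau^{-\beta\sigma}
$$
*for all ghost sets with at most $r$ elements.*

The proof is in Appendix A. The first few exponents of $1/\tau$ are as follows.

| Number of periods | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Upper bound | $\sigma$ | $(2\sigma+1)/3$ | $(4\sigma+3)/7$ | $(8\sigma+7)/15$ |
| Lower bound | $\sigma$ | $2\sigma/3$ | $4\sigma/7$ | $8\sigma/15$ |

The case $r=1$ shows that a second period is necessary to improve the exponent in (1). The exponent in (2) equals $\frac{\sigma+1}{2}+\frac{\sigma-1}{2(2^r-1)}$, which is below $\sigma/2+1$ once $2^r>\sigma$. By part (b), no fixed $r$ gets below $\sigma/2$.

**Why a second period helps.** A single period needs phase errors of order $\tau$, because the logit changes to first order in them. With two periods, the errors can point in almost opposite directions. Whatever the gradient at the target lag is, one of the two then has almost no first-order loss.

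**Implication for attention scores.** Let $\epsilon\in(0,1/2)$ and $2\tau=\ln\frac{1-\epsilon}{\epsilon}$. A logit gap of at most $2\tau$ forces $A_{i,i-\Delta}\le1-\epsilon$. Hence
$$
\Pr(A_{i,i-\Delta}\le1-\epsilon)\ge\tfrac14\qquad\text{for all }\Delta\ge0\text{ and }i>\Delta+\max\mathcal P.
$$
This is Corollary 1 of G. Du et al., with the same assumptions and conclusion, and with (2) in place of (1).

### 3.2 Dilution: A Dimension-Free Law for Attention Scores

We next account for all ghosts together. Let $I_0$ be the modified Bessel function, and put
$$
w(a):=e^{-a}I_0(a)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-a(1-\cos x)}\,dx .
$$
For amplitudes $a_c\ge0$, a row length $n$ and a lag $0\le\Delta<n$, define
$$
W:=\prod_cw(a_c),\qquad \rho:=\sqrt{1+\max_ca_c},\qquad X:=W\left(\sqrt{(\Delta+1)(n-\Delta)}+\frac n\rho\right).
$$

**Theorem 2 (Sharp Dilution of Attention).** *Fix any $m$, $(a_c)$, $n$ and $\Delta$.*

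*(a) Suppose that $k_1,\dots,k_n$ are i.i.d. conditionally on $q_n$. Let $p_0$ be the probability that $a_c(q_n,k_1)>a_c$ for some $c$. Then, for every schedule,*
$$
\mathbb E\,A_{n,n-\Delta}\le p_0+\frac{4000}{1+X}.
$$

*(b) There are a schedule and constant queries and keys, with amplitudes exactly $(a_c)$, for which*
$$
A_{n,n-\Delta}\ge\frac1{1+108X}.
$$

The proof is in Appendix B. For amplitudes bounded by $(a_c)$, the best expected score is therefore $\Theta(1/(1+X))$, with absolute constants. Random keys improve on the best constant keys by at most a constant factor.

**From probability $1/4$ to probability tending to one.** Fix arbitrary distributions for independent queries and keys, with no symmetry or moment condition. Choose $(a_c)$ so that $p_0$ is small, and then let $n\to\infty$. Since $X\ge nW/\rho$, we get $\max_\Delta\mathbb E A_{n,n-\Delta}\to0$. By Markov's inequality, $\Pr(A_{n,n-\Delta}\le\epsilon)\to1$ for every $\epsilon>0$, uniformly in $\Delta$.

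**Sparsity is not needed.** Suppose all $m$ amplitudes equal $1$. Then $nW/\sqrt2\le X\le2nW$. The longest row in which a constant head can give score $3/4$ to a lag has length $\Theta(w(1)^{-m})$, where $1/w(1)\approx2.147$. The corresponding bound from (1) exceeds $(11m)^m$.

**Dependence on the lag.** Let $\Delta=xn$, with $\min\{x,1-x\}\ge\rho^{-2}$ and $X\ge1$. The best score then has order $1/(nW\sqrt{x(1-x)})$, which is the shape of the arcsine density.

**Comparison with WavePrune.** Take one channel with amplitude $a$, frequency $\pi/2$ and phase $-\pi/2$. After truncation to one rotation, its logit is $a$ at lag $1$ and at most $0$ elsewhere. It keeps score $1/2$ on lag $1$ for all $2\le n\le e^a$. Without truncation, $X\ge n/(3+3a)$ by Lemma 1 in Appendix B. So one channel can keep that score only for $n=O(1+a)$, whatever its frequency.

## 4 Related Work

**Periodicity in RoPE.** The closest work is G. Du et al. (2026), whose problem and setting we adopt. Barbero et al. (2025) construct positional RoPE heads, and Cheng et al. (2026) study slash-dominant heads. Yang et al. (2026) derive repeated diagonals from one dominant channel. Y. Du et al. (2026) and Wu et al. (2026) analyze long-context failures through the fluctuations of logits across lags.

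Zilberman and Rosset (2026) study the limiting distribution of logits by equidistribution. Bruno et al. (2026) obtain long-context scaling limits for random keys. Ye (2026) uses Bessel expansions to compute spectra of rotary attention on a resonant ring. To our knowledge, these works contain neither the tradeoff in Theorem 1 nor a bound that is sharp uniformly in the dimension.

**Recurrence Times.** The bound (1) is a form of Dirichlet's box principle. Kotowski and Oszmaniec (2026) and Gupta and Short (2026) prove related bounds for a single return of a quantum system. The former also show that their bound is generically tight. Theorem 1 obtains a smaller exponent by combining several inaccurate returns. Cancelling first-order errors by mixing approximations is an idea used in gate synthesis by Campbell (2017) and Hastings (2017).

**Fourier Positivity.** Our proof of Theorem 2 uses two classical ideas. One is the use of positive kernels to find large values of trigonometric sums, as in the resonance method (see Sourmelidis, 2024). The other is a band-limited minorant of $e^{-|x|}$ (see Carneiro and Vaaler, 2008). The step specific to our problem is building test functions that retain nonnegative Fourier coefficients at arbitrary phases, with no loss per channel.

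## 5 Conclusion and Future Work

Logarithmically many periods nearly halve the exponent governing when ghost sub-diagonals must appear. The attention that can remain on the target is described by one formula in all dimensions. The following questions remain open.

- **Exact exponents.** For $r\ge2$, the two exponents in Theorem 1 differ by $1-\beta<1/2$.
- **Specific schedules.** Our upper bounds hold for all schedules, but the matching examples use designed ones. A geometric schedule may have earlier ghosts. Our constants are also unoptimized.
- **Dependent keys.** Keys in deeper layers can carry positional information, and Theorem 2 does not cover that case.

## A Proof of Theorem 1

**Proof sketch.** A ghost set corresponds to a weighting of its periods under which the phase error has mean and second moment $O(\tau)$. For the upper bound, each new period cancels the mean error left by the earlier ones. For the lower bound, a volume argument shows that the weights cannot decrease much faster than in this construction.

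### A.1 The Upper Bound

Channels outside $S$ change a difference of mean logits by at most $2\sum_{c\notin S}a_c\le\tau$. We therefore work on $S$ with tolerance $\tau$. If $S$ is empty, take $\mathcal P=\{1\}$ and go to Step 4. Otherwise, define
$$
u:=\max\{1,5rM/\tau\}^{1/(2^r-1)},\qquad \eta:=u^{-2^{r-1}},\qquad j_k:=\big\lceil u^{2^{k-1}}\big\rceil .
$$
Since $u\ge1$, we have $u^{2^{k-1}}\le j_k$ and $j_k+1\le3u^{2^{k-1}}$.

**Step 1: Constructing the periods.** Call $Q\ge1$ a *return* if $(Qf_c)_{c\in S}$ is congruent modulo $2\pi$ to a vector $y$ with $\|y\|_\infty\le\eta$. Partition the torus $(\mathbb R/2\pi\mathbb Z)^S$ into at most $(8/\eta)^\sigma$ cubes of side at most $\eta$. If $t>t'$ and the points $tf,t'f$ share a cube, then $t-t'$ is a return. In particular, there are arbitrarily large returns.

Let $Q_1$ be the least return, and let $Q_{k+1}$ be the least return exceeding $j_kQ_k$. Our periods are the positive integers
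$$
P_1:=Q_1,\qquad P_{k+1}:=Q_{k+1}-j_kQ_k\quad(1\le k<r).
$$

**Step 2: Bounding their size.** Call a set of integers a *cluster* if all its positive differences are returns. We claim that a cluster contained in $Q_k$ consecutive integers has at most $J_k:=\prod_{l<k}(j_l+1)$ elements.

For $k=1$, this follows from the minimality of $Q_1$. Now consider a cluster within $Q_{k+1}$ consecutive integers. Its diameter is zero or is a return smaller than $Q_{k+1}$, so it is at most $j_kQ_k$. The cluster is thus covered by $j_k+1$ blocks of $Q_k$ consecutive integers. This proves the claim by induction.

The integers $0\le t<Q_r$ for which $tf$ lies in a given cube form a cluster. Therefore
$$
\max_kP_k\le Q_r\le J_r(8/\eta)^\sigma\le3^{r-1}8^\sigma u^{\,2^{r-1}-1+2^{r-1}\sigma},
$$
which is (2).

**Step 3: Cancelling the first-order error.** Let $y_k$ be the vector associated with the return $Q_k$. Put $x_1:=y_1$ and $x_{k+1}:=y_{k+1}-j_ky_k$, so that $x_k\equiv P_kf$ on $S$. Take the weights $\lambda_1:=1$ and $\lambda_{k+1}:=\lambda_k/j_k$. Then $\lambda_k\le u^{1-2^{k-1}}$, and the weighted errors telescope:
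$$
\sum_{k=1}^r\lambda_kx_k=\lambda_ry_r,\qquad \|\lambda_ry_r\|_\infty\le u^{1-2^r}.
$$
For $1\le k<r$, we also have
$$
\lambda_{k+1}\|x_{k+1}\|_\infty^2\le u^{1-2^k}\cdot9u^{2^k}\eta^2=9u^{1-2^r}.
$$
The same bound holds for $\lambda_1\|x_1\|_\infty^2$.

Fix $\Delta$ and write $\alpha_c=\Delta f_c+\phi_c$. Using $\cos\alpha-\cos(\alpha+x)\le x\sin\alpha+x^2/2$, we obtain
$$
\sum_k\lambda_k\sum_{c\in S}a_c\big(\cos\alpha_c-\cos(\alpha_c+x_{k,c})\big)\le M\Big(1+\frac{1+9(r-1)}2\Big)u^{1-2^r}\le\tau .
$$
Here the term $k=1$ was bounded by $\lambda_1\|x_1\|_\infty^2\le\eta^2\le u^{1-2^r}$. Since $\sum_k\lambda_k\ge1$, one of the inner sums is at most $\tau$. Restoring the other channels, we find some $P=P_k$ whose mean logits satisfy $\ell_\Delta-\ell_{\Delta+P}\le2\tau$.

**Step 4: Symmetric distributions.** This step is the reflection argument of G. Du et al. (2026, Lemmas 2–5). Write $L_{i,i-\Delta}-L_{i,i-\Delta-P}=\langle U,V\rangle$, where
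$$
U=q_i/\sqrt{d_h},\qquad V=R^{-\Delta}k_{i-\Delta}-R^{-\Delta-P}k_{i-\Delta-P}.
$$
These vectors are independent and symmetric about their means. Reflecting neither, one or both of them gives four identically distributed inner products, whose average is $\langle\mathbb EU,\mathbb EV\rangle\le2\tau$. At least one of the four is always at most $2\tau$, so each is with probability at least $1/4$. ∎

### A.2 The Lower Bound

In this subsection, implied constants depend only on $\sigma$ and $r$, and $\tau\le1/r$. Index the nonzero channels by $0,\dots,\sigma-1$, and set $f_c:=2\pi\cdot2^{c/\sigma}$ for $1\le c<\sigma$.

We use a classical theorem of Perron (see Cassels, 1957, Ch. V). If $1,\xi_1,\dots,\xi_p$ is a basis of a real number field over $\mathbb Q$, with $p\ge1$, then
$$
\inf_{t\ge1}\ t^{1/p}\max_c\operatorname{dist}(t\xi_c,\mathbb Z)>0. \tag{3}
$$
Choose $f_0\in[C_0\tau^{\beta\sigma},2C_0\tau^{\beta\sigma}]$ so that $2\pi,f_0,\dots,f_{\sigma-1}$ are linearly independent over $\mathbb Q$. The constant $C_0$ is fixed in Step 4, and no implied constant depends on it.

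Let $\{P_j\}$ be a ghost set with at most $r$ elements. Let $x_j\in(-\pi,\pi]^\sigma$ be congruent to $P_jf$.

**Step 1: From a ghost set to weights.** By Kronecker's theorem, the vectors $\Delta f+\phi$ with $\Delta\ge0$ are dense in the torus. So every $\alpha\in\mathbb R^\sigma$ satisfies
$$
\min_j\sum_c\big(\cos\alpha_c\,(1-\cos x_{j,c})+\sin\alpha_c\sin x_{j,c}\big)\le2\tau .
$$
Given $v\in[-1,1]^\sigma$, choose $\alpha_c$ with $\sin\alpha_c=v_c/2$ and $\cos\alpha_c\ge1/2$. This gives $\min_j\sum_c(1-\cos x_{j,c}+v_c\sin x_{j,c})\le4\tau$. By the minimax theorem, some probability vector $\lambda$ satisfies
$$
\sum_{j,c}\lambda_j(1-\cos x_{j,c})+\sum_c\Big|\sum_j\lambda_j\sin x_{j,c}\Big|\le4\tau .
$$
On $[-\pi,\pi]$ we have $|x-\sin x|\lesssim x^2\lesssim1-\cos x$. Hence
$$
\sum_j\lambda_j|x_j|^2\lesssim\tau,\qquad\Big|\sum_j\lambda_jx_j\Big|\lesssim\tau. \tag{4}
$$
Let $T:=\sum_j\lambda_jP_j\ge1$. The next two steps prove that
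$$
T\gtrsim\tau^{1-\beta\sigma}. \tag{5}
$$
This is immediate when $\sigma=1$, so assume $\sigma\ge2$ in those steps.

**Step 2: Reducing to independent vectors.** Let $z_j$ be $x_j$ without coordinate $0$. The vectors $u_j:=(P_j,z_j)$ lie in the lattice
$$
\Gamma:=\{(t,z)\in\mathbb Z\times\mathbb R^{\sigma-1}:\ z_c\equiv tf_c \pmod{2\pi}\text{ for }1\le c<\sigma\}.
$$
By (4), $\sum_j\lambda_j|z_j|^2\le C\tau$ for a constant $C$. Maximize
$$
\sum_j\lambda'_j\Big(1-\frac{|z_j|^2}{2C\tau}\Big)\qquad\text{over }\lambda'\ge0\text{ with }\sum_j\lambda'_ju_j=\sum_j\lambda_ju_j .
$$
The feasible polytope is compact because $P_j>0$. The maximum is at least $1/2$ and is attained at a vertex, where the vectors $u_j$ of positive weight are linearly independent. At that vertex, $\sum_j\lambda'_j\ge1/2$ and $\sum_j\lambda_j'|z_j|^2\le2C\tau\sum_j\lambda_j'$.

Normalize $\lambda'$ and relabel its support. We obtain independent $u_j$ and a probability vector $\mu_1\ge\mu_2\ge\cdots$ with
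$$
\mu_1\ge\frac1r,\qquad\sum_j\mu_jP_j\le2T,\qquad\Big|\sum_j\mu_jz_j\Big|\lesssim\tau,\qquad\sum_j\mu_j|z_j|^2\lesssim\tau .
$$

**Step 3: A volume inequality.** Put $\eta:=(\tau/T)^{1/\sigma}\le1$, and use the Euclidean norm $\|(t,z)\|:=|(\eta^{\sigma-1}t,\ z/\eta)|$. Every nonzero vector of $\Gamma$ has norm $\gtrsim1$. This is clear if $t=0$ or $|t|\ge\eta^{1-\sigma}$, and otherwise (3) gives $|z|\gtrsim\eta$. By Minkowski's convex body theorem, applied in their span, any $k$ independent vectors of $\Gamma$ span a parallelepiped of $k$-volume $\gtrsim1$.

Let $l\in[1,r]$ be the number of weights $\mu_j\ge\tau$. Set $\nu_j:=\mu_j$ for $j\le l$, and $\nu_{l+1}:=\tau$. For $k\le l$, let $V_k:=\sum_{j\le k}\mu_ju_j$. Each omitted term has $\mu_j\le\nu_{k+1}$, and hence $\mu_j|z_j|\lesssim\sqrt{\tau\nu_{k+1}}$. Since $\nu_{k+1}\ge\tau$ and $\eta^{\sigma-1}T=\tau/\eta$, it follows that
$$
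\|V_k\|\lesssim\sqrt{\tau\nu_{k+1}}/\eta .
$$
Hadamard's inequality now gives
$$
1\lesssim\operatorname{vol}(u_1,\dots,u_k)=\frac{\operatorname{vol}(V_1,\dots,V_k)}{\nu_1\cdots\nu_k}\lesssim\prod_{j\le k}\frac{\sqrt{\tau\nu_{j+1}}}{\eta\,\nu_j}.
$$
Put $\theta:=\eta^2/\tau$. Squaring and using $\nu_1\ge1/r$, we get
$$
\nu_{k+1}\gtrsim\theta^k\,\nu_1\cdots\nu_k\qquad(1\le k\le l).
$$
Induction yields $\nu_{k+1}\gtrsim\theta^{2^k-1}$. Taking $k=l$ gives $\theta\lesssim\tau^{1/(2^l-1)}\le\tau^{1/(2^r-1)}$, that is, $\eta\lesssim\tau^\beta$. Since $T=\tau\eta^{-\sigma}$, this proves (5).

**Step 4: The slow channel.** Suppose that every $P_j\le\pi/f_0$. Then $x_{j,0}=P_jf_0$, so (4) gives $Tf_0\lesssim\tau$. But (5) gives $Tf_0\gtrsim C_0\tau$, a contradiction for large $C_0=C_0(\sigma,r)$. Therefore
$$
\max_jP_j>\frac{\pi}{f_0}\ge\frac{\pi}{2C_0}\tau^{-\beta\sigma}.\qquad∎
$$

## B Proof of Theorem 2

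**Proof sketch.** We first bound a weighted count of ghosts for a fixed query and key. Let $\gamma$ measure how far the target logit lies below $\sum_ca_c$. The longer side of the row gives a lower bound proportional to $1/\gamma$. A symmetric window around the target gives one proportional to $\gamma$. Multiplying them eliminates $\gamma$. A Laplace transform extends the result to random keys, and a random schedule shows that it is sharp.

### B.1 Notation and Two Lemmas

Fix $q,k$ with amplitudes $(a_c)$, omitting channels of amplitude zero. Define the weighted ghost count
$$
Z:=\sum_{t=0}^{n-1}\min\{1,e^{\ell_t-\ell_\Delta}\}.
$$
Let $D$ and $N$ be the smaller and the larger of $\Delta+1$ and $n-\Delta$, so that $n/2\le N\le n$. Choose $\omega_c\in[-\pi,\pi]$ congruent to $-\Delta f_c-\phi_c$. Then $\ell_{\Delta+t}-\ell_\Delta=F(tf)$, where
$$
F(x):=\sum_ca_c\big(\cos(x_c-\omega_c)-\cos\omega_c\big)=h(x)-\sum_ca_c\cos\omega_c\,(1-\cos x_c)
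$$
and $h(x):=\sum_ca_c\sin\omega_c\sin x_c$. After replacing $(t,f)$ by $(-t,-f)$ if necessary,
$$
Z=\sum_{-D<t<N}H(tf),\qquad H:=\min\{1,e^F\}.
$$
Finally, put
$$
\delta:=\sum_ca_c(1-\cos\omega_c),\qquad\gamma:=\sqrt{1+\delta},\qquad K_b(x):=\exp\Big(-\sum_cb_c(1-\cos x_c)\Big).
$$

**Lemma 1 (Bessel Estimates).** *For $a\ge0$,*
$$
-(\log w)'(a)\ge\frac1{1+2a},\qquad w(a)\ge\frac1{3\sqrt{1+a}}.
$$
*If $b>0$ and $|\zeta|\le b$, then $x\mapsto e^{-b(1-\cos x)+\mathrm i\zeta\sin x}$ has nonnegative Fourier coefficients summing to $1$. Its constant coefficient is at least $w(b)e^{-\zeta^2/b}$.*

**Proof.** Take expectations under the density proportional to $e^{a\cos x}$. Then $-(\log w)'=\mathbb E(1-\cos x)$. Integration by parts gives $\mathbb E\cos x=a\,\mathbb E\sin^2x\le2a\,\mathbb E(1-\cos x)$, which proves the first bound. For the second, $1-\cos x\le x^2/2$ gives
$$
w(a)\ge\frac1{2\pi\sqrt{1+a}}\int_{-\pi}^\pi e^{-y^2/2}\,dy\ge\frac{1}{3\sqrt{1+a}}.
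$$
The last function equals $e^{-b}\exp(\frac{b+\zeta}2e^{\mathrm ix})\exp(\frac{b-\zeta}2e^{-\mathrm ix})$. Expanding shows that its coefficients are nonnegative, with constant term $e^{-b}I_0(\sqrt{b^2-\zeta^2})$. They sum to the value at $x=0$, which is $1$. To finish, use $(\log I_0)'=\mathbb E\cos x\le1$ and $b-\sqrt{b^2-\zeta^2}\le\zeta^2/b$. ∎

**Lemma 2 (Fejér Positivity).** *Let $\psi(x)=\sum_{v\in\mathbb Z^m}\hat\psi(v)e^{\mathrm iv\cdot x}$ have nonnegative summable coefficients. For every integer $J\ge1$,*
$$
\sum_{|t|<J}(1-|t|/J)\,\psi(tf)\ge J\hat\psi(0).
$$

**Proof.** The left side equals $\sum_v\hat\psi(v)J^{-1}\big|\sum_{t=0}^{J-1}e^{\mathrm itv\cdot f}\big|^2$. Keep only the term $v=0$. ∎

### B.2 Step 1: A One-Sided Bound

**Lemma 3 (Ghosts on the Longer Side).** $\displaystyle Z\ge\frac{NW}{450\,\gamma}\,e^{\delta/(8\rho^2)}$.

**Proof.** Put $b_c:=a_c(3+\cos\omega_c)/4$. Since $b_c\ge\max\{0,a_c\cos\omega_c\}$, we have $K_be^{-|h|}\le H$.

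Let $B$ be the density of a sum of four independent uniform variables on $[-\frac12,\frac12]$. It is even, nonincreasing on $[0,\infty)$, supported on $[-2,2]$, and has variance $1/3$. It equals $\frac23-s^2+\frac12|s|^3$ for $|s|\le1$, and $(2-|s|)^3/6$ for $1\le|s|\le2$. These formulas show that $B''\ge-3B$. Hence $g:=B+B''/4\ge B/4\ge0$, and
$$
\Phi(y):=\int g(s)e^{\mathrm isy}\,ds=\Big(1-\frac{y^2}4\Big)\Big(\frac{\sin(y/2)}{y/2}\Big)^4 .
$$
For $|y|\ge2$ we have $\Phi(y)\le0$. For $|y|\le2$ we have $\Phi(y)\le2-|y|\le\frac{e^5}3e^{-3|y|}$. Since $e^5/3<50$, the even function
$$
\psi(x):=K_b(x)\,\Phi(h(x)/3)=\int g(s)\,K_b(x)e^{\mathrm ish(x)/3}\,ds
$$
satisfies $\psi\le50H$.

For each $|s|\le2$, apply Lemma 1 in each channel with $\zeta_c=sa_c\sin\omega_c/3$. The condition $|\zeta_c|\le b_c$ holds because $\frac83|\sin\omega|-\cos\omega\le\sqrt{73}/3<3$. Moreover,
$$
\frac{\zeta_c^2}{b_c}=\frac{4s^2}9\,a_c(1-\cos\omega_c)\,\frac{1+\cos\omega_c}{3+\cos\omega_c}\le\frac{2s^2}9\,a_c(1-\cos\omega_c).
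$$
Thus $\psi$ has nonnegative summable coefficients. With $W_b:=\prod_cw(b_c)$,
$$
\hat\psi(0)\ge\frac{W_b}4\int B(s)e^{-2\delta s^2/9}\,ds\ge\frac{W_b}{4\gamma}\int B(y)e^{-2y^2/9}\,dy\ge\frac{W_b}{4\gamma}\Big(1-\frac2{27}\Big)\ge\frac{2W_b}{9\gamma}.
$$
The second inequality substitutes $s=y/\gamma$ and uses $B(y/\gamma)\ge B(y)$.

Since $\psi$ is even, Lemma 2 gives $N\hat\psi(0)\le100\sum_{0\le t<N}H(tf)\le100Z$. So $Z\ge NW_b/(450\gamma)$. Finally, Lemma 1 gives
$$
\log\frac{W_b}W\ge\sum_c\frac{a_c-b_c}{1+2a_c}\ge\frac\delta{8\rho^2}.\qquad∎
$$

### B.3 Step 2: A Two-Sided Bound

**Lemma 4 (Ghosts in a Symmetric Window).** $Z\ge\gamma DW/23$.

**Proof.** Define
$$
\psi(x):=\int_{-1/\pi}^{1/\pi}(1-\pi|\kappa|)\,K_a(x-\kappa\omega)\,d\kappa .
$$
The triangular weight has a nonnegative Fourier transform. By Lemma 1, $\psi$ therefore has nonnegative summable coefficients, and $\hat\psi(0)=W/\pi$.

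We bound the integrand in two ways. Both use
$$
1-\cos(\kappa\omega_c)\ge\kappa^2(1-\cos\omega_c)\qquad(|\kappa|\le1), \tag{6}
$$
which follows from the concavity of sine on $[0,\pi/2]$.

*First bound.* The function $d(x):=(\sum_ca_c(1-\cos x_c))^{1/2}$ is even and subadditive, since it is a weighted chord distance from $0$. Let $\kappa_*$ minimize $d(x-\kappa\omega)$ over $|\kappa|\le1/\pi$. On this interval, (6) gives
$$
2d(x-\kappa\omega)\ge d((\kappa-\kappa_*)\omega)\ge|\kappa-\kappa_*|\sqrt\delta.
$$
Therefore
$$
K_a(x-\kappa\omega)\le e^{-(\kappa-\kappa_*)^2\delta/4}. \tag{7}
$$

*Second bound.* For scalars $x\in\mathbb R$, $|\omega|\le\pi$ and $|\kappa|\le1/\pi$, we claim that
$$
\cos(x-\kappa\omega)-1+\cos\omega\,(1-\cos x)-\kappa\sin\omega\sin x\le-\tfrac13\kappa^2(1-\cos\omega). \tag{8}
$$
The case $\omega=0$ is trivial, and by symmetry we may take $\omega>0$ and $\kappa\ge0$. Put
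$$
s:=\sin^2(\omega/2),\qquad v:=1-\cos\kappa\omega,\qquad E:=\sin\kappa\omega-\kappa\sin\omega .
$$
The left side of (8) equals $-v-(2s-v)(1-\cos x)+E\sin x$.

We have $v\le\omega^2/(2\pi^2)\le s/2$, so $2s-v\ge3s/2$. Concavity gives $E\ge0$. Also $\sin\omega/\omega\ge\cos^2(\omega/2)=1-s$, so $\kappa\sin\omega\ge(1-s)\sin\kappa\omega$. Thus $E\le s\sin\kappa\omega$ and $E^2\le2vs^2$. Using $1-\cos x\ge\frac12\sin^2x$, the left side of (8) is at most
$$
-v-\tfrac{3s}4\sin^2x+E\sin x\le-v+\frac{E^2}{3s}\le-\frac v3 .
$$
Together with (6), this proves (8). Multiply (8) by $a_c$ and sum over the channels. Since $F-h$ is even and $h$ is odd, we get
$$
K_a(x-\kappa\omega)\le e^{\max\{F(x),F(-x)\}}\,e^{-\kappa^2\delta/3}. \tag{9}
$$

*Combining the bounds.* Against the triangular weight, each Gaussian factor in (7) and (9) integrates to at most
$$
\min\Big\{\frac1\pi,\sqrt{\frac{4\pi}\delta}\Big\}\le\frac{\sqrt{\pi^{-2}+4\pi}}{\gamma}\le\frac{3.6}\gamma .
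$$
Use (7) when $\max\{F(x),F(-x)\}\ge0$, and (9) otherwise. This gives $\psi(x)\le\frac{3.6}\gamma(H(x)+H(-x))$. Lemma 2 with $J=D$ yields $DW/\pi\le7.2Z/\gamma$, and $7.2\pi<23$. ∎

Multiplying Lemmas 3 and 4 gives $Z\ge W\sqrt{ND}/102$. Next, $e^{\delta/(8\rho^2)}\ge\sqrt{1+\delta/(4\rho^2)}\ge\gamma/(2\rho)$, so Lemma 3 alone gives $Z\ge nW/(1800\rho)$. Since also $Z\ge1$, we conclude that
$$
Z\ge z:=\max\Big\{1,\frac{1+X}{2000}\Big\}. \tag{10}
$$
The quantity $X$ is nonincreasing in each amplitude. So (10) also holds for every pair $q,k$ whose amplitudes are at most $(a_c)$.

### B.4 Step 3: Extension to Arbitrary Key Distributions

Condition on $q_n=q$. Call a key $k$ *good* if $a_c(q,k)\le a_c$ for all $c$, and write $Y_t(k):=e^{\ell_t(q,k)}$. For $u\ge0$, concavity and monotonicity give
$$
1-e^{-uY_t}\ge\min\{1,Y_t/Y_\Delta\}\,(1-e^{-uY_\Delta}).
$$
Define $G(u):=\mathbb E[\mathbf 1_{\rm good}(1-e^{-uY_\Delta})]$, with the expectation over one key. This function is nondecreasing, takes values in $[0,1]$, and has $G(0)=0$. By (10),
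$$
\prod_{t\ne\Delta}\mathbb E\,e^{-uY_t}\le\exp\Big(-\sum_{t\ne\Delta}\mathbb E(1-e^{-uY_t})\Big)\le e^{-(z-1)G(u)} .
$$
Apply $1/y=\int_0^\infty e^{-uy}\,du$ to the softmax denominator. Since the keys are independent,
$$
\mathbb E\big[\mathbf 1_{\{k_{n-\Delta}\text{ good}\}}A_{n,n-\Delta}\big]=\int_0^\infty G'(u)\prod_{t\ne\Delta}\mathbb E\,e^{-uY_t}\,du\le\int_0^1e^{-(z-1)y}\,dy\le\frac2z .
$$
Now average over $q_n$. The event that $k_{n-\Delta}$ is not good contributes at most $p_0$. This proves Theorem 2(a). ∎

### B.5 Step 4: A Matching Construction

Any choice of $f$ and $\omega$ in Section B.1 is realized by a constant query and key. It therefore suffices to choose them at random so that
$$
\mathbb E\sum_{-D<t<N,\ t\ne0}e^{F(tf)}\le108X. \tag{11}
$$
A channel with $\omega_c=0$ and an independent uniform frequency in $[0,2\pi)$ contributes the factor $w(a_c)$ to each term's expectation. If $\max_ca_c<1$, choose every channel in this way. The left side of (11) is then $(n-1)W\le\sqrt2X$.

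Otherwise, choose all channels in this way except one of largest amplitude $a\ge1$. By Bertrand's postulate, there is a prime $p\in[y,2y]$, where $y:=1+\rho\sqrt{D/N}$. Give this channel the phase $\omega=-1/p$ and the frequency $2\pi j/p+1/(pN)$, with $j$ uniform in $\{1,\dots,p-1\}$. Its contribution to $F(tf)$ is
$$
F_*(t)=a\Big(\cos\big(2\pi jt/p+z_t\big)-\cos(1/p)\Big),\qquad z_t:=\frac{1+t/N}p\in(0,2/p).
$$
For $0\le u\le1/2$ and $u\le v\le\pi$, we have
$$
\cos u-\cos v=2\sin\tfrac{v+u}2\sin\tfrac{v-u}2\ge2\cdot\frac{v+u}4\cdot\frac{v-u}\pi\ge\frac{v^2-u^2}7. \tag{12}
$$
We split the nonzero offsets into three groups.

- *Positive multiples of $p$.* By (12), $F_*(t)\le-2at/(7Np^2)$. The geometric series shows that these terms sum to at most $3.5\,Np/a$.
- *Negative multiples of $p$.* Here $F_*(t)\le a(p^{-2}-z_t^2)/2\le aD/(Np^2)\le1$. There are at most $D/p\le Np/a$ such offsets, so they contribute at most $eNp/a$.
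- *Other offsets.* The residue of $jt$ modulo $p$ is uniform over the nonzero residues. If its least absolute value is $l\ge1$, the angle $2\pi jt/p+z_t$ is at distance at least $(2\pi l-2)/p\ge4l/p$ from $2\pi\mathbb Z$. By (12), $F_*(t)\le-2al^2/p^2$. Using $e^{-x}\le1/(ex)$,
$$
\mathbb E\,e^{F_*(t)}\le\frac4p\sum_{l\ge1}\frac{p^2}{2eal^2}=\frac{\pi^2p}{3ea}.
$$
There are fewer than $2N$ such offsets, so they contribute at most $2.5\,Np/a$ in expectation.

Add the three groups, and use $p\le2y$, $a\ge\rho^2/2$ and Lemma 1:
$$
\mathbb E\sum_{t\ne0}e^{F_*(t)}\le\frac{9Np}a\le\frac{36}\rho\Big(\frac N\rho+\sqrt{ND}\Big)\le108\,w(a)\Big(\frac n\rho+\sqrt{ND}\Big).
$$
Multiplying by the factors $w(a_c)$ of the other channels proves (11). For some realization, therefore,
$$
A_{n,n-\Delta}=\Big(1+\sum_{t\ne0}e^{F(tf)}\Big)^{-1}\ge\frac1{1+108X}.
$$
This proves Theorem 2(b). ∎
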